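\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\japp}{\mathsf{app}}
\newcommand{\jsum}{\mathsf{sum}}
\newcommand{\jinst}{\mathsf{inst}}
\newcommand{\jpair}{\mathsf{pair}}
\newcommand{\Gf}{\mathsf{G}}
\newcommand{\Evid}{\mathcal{E}}
\newcommand{\prov}{\mathrm{prov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rt}{\mathrm{root}}

\title{The Price of Typing a Justification\\[1ex]
  \large Tight Bounds for Curry-Style and Church-Style Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

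\begin{document}
\maketitle

\begin{abstract}
A Curry-style justification term may justify many propositions at once; a Church-style term
justifies exactly one. Will's theory of the Eigenius knowledge store adopts the first presentation
and compares the two qualitatively. This paper determines what the second costs in size, with terms
measured as trees.

For each proposition that it justifies, a Curry-style term with $n$ nodes has a Church-style
counterpart with $n^{\frac12\log_2 n+O(1)}$ nodes and the same provenance polynomial, provided that
proved lemmas may be cited as additional leaves, which provenance ignores. The constant $\frac12$ is
optimal. For an explicit family of terms, every counterpart has $n^{(\frac12-o(1))\log_2 n}$ nodes.
This holds even if the counterpart need only agree on the sets of resources whose withdrawal the
claim survives, may cite arbitrary additional leaves, and may use any fixed finite set of additional
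term formers with monotone semantics. The proof is a lower bound for monotone Boolean formulas with
the exact leading constant in the exponent, obtained by a lifting argument with overlapping
pointers. In addition, Will's bound of $O(n^3)$ semiring operations for evaluating a query is
improved to $O(n^2/\log n)$, which is optimal for straight-line programs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Eigenius store \citep{will2026} records the grounds of a claim as a term of justification logic
\citep{artemov2001}. From the term it computes a provenance polynomial in the sense of
\citet{green2007}, and from the polynomial it decides whether the claim survives the withdrawal of
some of its sources. The terms are untyped. This paper measures how much that choice saves, and how
far the cost of evaluating the polynomial can be reduced. Logarithms are to base~$2$.

\subsection{Untyped sums}

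Suppose that a claim $P$ follows from $A$ by a declared rule $x_1$ and from $B$ by a declared rule
$x_2$, and that $y_1$ and $y_2$ are observations of $A$ and of $B$. Consider the term
\[
  \japp(\jsum(x_1,x_2),\ \jsum(y_1,y_2)).
\]
Its polynomial at $P$ is $x_1y_1+x_2y_2$. The products $x_1y_2$ and $x_2y_1$ are absent because the
propositions do not match. In a Church-style calculus neither of the two sums is well typed, and the
term has to be multiplied out.

\citet[Section~3.9]{will2026} shows that typing splits Sum into two operations, and discusses its
effect on universe levels and on unification. That discussion leaves open whether the typed calculus
can record the same grounds in comparable space. Multiplying out at every node takes exponential
space, but a typed term may also reorganize the argument and cite lemmas.

\subsection{Three bounds}

\paragraph{Typing is quasi-polynomial.}
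If proved lemmas may be cited, a term with $n$ nodes can be typed with $n^{\frac12\log n+O(1)}$
nodes, and its polynomial in the original leaves is unchanged (Theorem~\ref{thm:upper}). Without
additional leaves the cost is exponential (Proposition~\ref{prop:nohelpers}).

\paragraph{The exponent is optimal.}
Some terms require $n^{(\frac12-o(1))\log n}$ nodes in every typing that preserves the effect of
withdrawing sets of resources (Theorem~\ref{thm:main}). Their leaves are Horn clauses with at most
two premises, each cited once. No finite set of new monotone formers, such as a former for ``two of
these three grounds'', lowers the constant. This is the main result.

\paragraph{Evaluation is slightly subquadratic.}
The $O(n^3)$ semiring operations of \citet[Proposition~3.40]{will2026} can be reduced to
$O(n^2/\log n)$, and no further by straight-line programs (Theorem~\ref{thm:eval}).

\subsection{The structure of this paper}

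Section~\ref{sec:terms} fixes the two presentations, and Section~\ref{sec:upper} proves the upper
bound. Section~\ref{sec:family} constructs the hard terms, and Section~\ref{sec:lower} proves the
lower bound for them. Section~\ref{sec:eval} treats evaluation. Section~\ref{sec:related} credits
the earlier results and techniques, and Section~\ref{sec:scope} records the restrictions.

\section{Terms, provenance, and survival}
\label{sec:terms}

Propositions are the closed propositions of the Eigenius kernel, taken up to definitional equality.
Type formers are injective and pairwise distinct under this equality
\citep[Lemma~2.33]{will2026}. An \emph{atom} is an opaque propositional constant. A \emph{constant
specification} assigns a proposition $P_x$ to some leaves $x$, which are then called
\emph{admitted}. Each leaf names a resource. In all examples below, distinct leaves are declarations
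with distinct resources.

\begin{definition}[Curry-style terms]\label{def:curry}
The terms are generated by
\[
  j ::= x \mid \japp(j,j) \mid \jsum(j,j) \mid \jinst(j,a),
\]
where $x$ is a leaf and $a$ is the code of a closed kernel term. The \emph{size} of a term is its
number of nodes. The assertion $j:P$ is derived by the rules
\[
  \frac{x\text{ admitted}}{x:P_x}\qquad
  \frac{j_1:A\to B\quad j_2:A}{\japp(j_1,j_2):B}\qquad
  \frac{j_i:B}{\jsum(j_1,j_2):B}\qquad
  \frac{j_1:\Pi v{:}T.\,B}{\jinst(j_1,a):B[a/v]}
\]
with one Sum rule for each $i\in\{1,2\}$, and with the side condition $\vdash a:T$ in the last rule.
$\Evid(j)$ is the set of $P$ for which $j:P$ is derivable. The \emph{provenance polynomial}
$\prov(j,P)$ is the sum, over the derivations of $j:P$, of the product of the leaves used.
\end{definition}

This agrees with the recursive definitions of the source
\citep[Theorem~3.21 and Proposition~3.33]{will2026}. In each rule for a compound term, the first
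premise determines the conclusion and the other premise, if any. By induction,
\begin{equation}\label{eq:finite}
  |\Evid(j)|\ \le\ \text{the number of leaf occurrences in } j .
\end{equation}

\begin{definition}[Survival function]
The \emph{survival function} of $(j,P)$ is the monotone Boolean function obtained from $\prov(j,P)$
by reading addition as $\vee$ and multiplication as $\wedge$.
\end{definition}

An input assigns $0$ to the withdrawn leaves and $1$ to the others, and the value states whether $P$
is still justified. These are the two-valued queries of \citet[Theorem~3.37]{will2026}.

\begin{definition}[Church-style terms]\label{def:church}
The family $\Gf(P)$ has a constructor $x:\Gf(P_x)$ for each admitted leaf, and the constructors
\begin{align*}
  \japp &: \Gf(A\to B)\to\Gf(A)\to\Gf(B), &
  \oplus &: \Gf(A)\to\Gf(A)\to\Gf(A),\\
  \jpair &: \Gf(A)\to\Gf(B)\to\Gf(A\wedge B), &
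  \jinst(\cdot,a) &: \Gf(\Pi v{:}T.\,B)\to\Gf(B[a/v]),
\end{align*}
the last for $\vdash a:T$. The polynomial of a Church-style term reads $\oplus$ as addition,
$\japp$ and $\jpair$ as multiplication, and $\jinst$ as the identity. Its survival function is
obtained from the polynomial as before.
\end{definition}

Every subterm of a Church-style term justifies one proposition, so this polynomial is again the sum
over all derivations.

\begin{definition}[Typings]\label{def:typing}
Let $P\in\Evid(j)$. A \emph{typing} of $(j,P)$ is a term $g:\Gf(P)$ over an extension of the
constant specification by fresh leaves, called \emph{helpers}. With every helper set to $1$, the
typing is \emph{exact} if its polynomial is $\prov(j,P)$, and \emph{faithful} if its survival
function is that of $(j,P)$.

A \emph{monotone extension of arity $q\ge2$} adds formers with at most $q$ term arguments to
Definition~\ref{def:church}. Their typing rules are arbitrary. Each computes its survival from the
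survival of its arguments by a monotone Boolean function, which may depend on the propositions
involved.
\end{definition}

An exact typing is faithful. The upper bound gives exact typings whose helpers have kernel proofs;
such helpers can be admitted as verified leaves \citep[Proposition~3.16]{will2026}. The lower bound
applies to faithful typings, with arbitrary helpers, in every monotone extension.

\section{Typing a term}
\label{sec:upper}

The construction cuts a term at a central node and distinguishes cases by the rule instance used
there. By~\eqref{eq:finite}, the number of cases shrinks with the pieces, and this produces the
constant $\frac12$.

\begin{theorem}[Upper bound]\label{thm:upper}
If $j$ has $n$ nodes and $P\in\Evid(j)$, then $(j,P)$ has an exact typing of size at most
$2^{\frac12\log^2 n+O(\log n)}$, all of whose helpers have kernel proofs.
\end{theorem}

\begin{proof}
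The induction is over terms with \emph{holes}. A hole is a leaf occurrence that carries an arbitrary
proposition and counts as admitted. If the holes of $j$ carry $H_1,\dots,H_k$, write $\bar H\to P$
for $H_1\to\cdots\to H_k\to P$. Call a derivation \emph{full} if it uses every hole, and let
$\prov^*(j,P)$ be the sum, over the full derivations of $j:P$, of the product of the ordinary leaves
used. Put $M(0)=1$ and $M(e)=9e\,M(\lfloor e/2\rfloor)$; this function is non-decreasing.

We claim that if $j$ has $e$ inner nodes and $\prov^*(j,P)\ne0$, then some term of
$\Gf(\bar H\to P)$, built by $\japp$ and $\oplus$ from at most $M(e)$ leaves, has polynomial
$\prov^*(j,P)$ once its helpers are set to $1$. For $e=0$, take the leaf itself if it is ordinary,
and a helper for $P\to P$ if it is a hole.

For $e\ge1$, choose a centroid $c$ of the tree of inner nodes. Let $j_0$ be $j$ with the subterm at
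$c$ replaced by a leaf. Then $j_0$ and the immediate subterms at $c$ each have at most
$\lfloor e/2\rfloor$ inner nodes. The full derivations of $j:P$ fall into the following classes.
\begin{itemize}
\item \emph{Derivations that avoid $c$.} If there are any, no hole lies below $c$. They are then the
  full derivations of $j_0:P$ with the new leaf unadmitted, and the induction hypothesis applies.
\item \emph{Derivations with a given rule and a given first premise at $c$.} The term has at most
  $e+1$ leaves, so by~\eqref{eq:finite} at most $e+1$ such classes are non-empty. Fix one, and let
  $B$ be the conclusion at $c$. If the rule is a Sum rule, the unused summand has no holes. A member
  of the class consists of a full derivation of $j_0:P$, with the new leaf a hole carrying $B$, and
  an independent full derivation of each premise.

  The induction hypothesis gives terms $g_i:\Gf(D_i)$ for these $l+1\le3$ parts. The proposition
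  $D_0\to\cdots\to D_l\to\bar H\to P$ has a closed proof: apply the hypotheses $D_1,\dots,D_l$ to
  the hypotheses for their holes; obtain $B$ by application, identity, or instantiation, according
  to the rule at $c$; and pass $B$ and the remaining hole hypotheses to $D_0$. Admit this
  proposition as a helper and apply it to $g_0,\dots,g_l$.
\end{itemize}
Join the terms for the non-empty classes by $\oplus$. With $M'=M(\lfloor e/2\rfloor)$, the result
has at most $M'+(e+1)(1+3M')\le9eM'$ leaves, which proves the claim. Finally,
\[
  \log M(n)\ \le\ \sum_{i=0}^{\lfloor\log n\rfloor}(\log 9+\log n-i)
  \ =\ \tfrac12\log^2n+O(\log n),
\]
and a binary tree has fewer than twice as many nodes as leaves.
\end{proof}

\begin{proposition}[Helpers are necessary]\label{prop:nohelpers}
For each $k$ there are a term $j$ with $8k+3$ nodes and a proposition $P\in\Evid(j)$ such that every
faithful typing of $(j,P)$ without helpers, in the family of Definition~\ref{def:church}, has at
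least $2^k$ nodes.
\end{proposition}

\begin{proof}
For $b,c\in\{0,1\}$ and $1\le i\le k$, take leaves $x_b:p_{0,b}$ and
$x_{i,b,c}:p_{i-1,b}\to p_{i,c}$ over distinct atoms. Let $j_0=\jsum(x_0,x_1)$, and let $j_i$ apply
the sum of the four leaves $x_{i,b,c}$ to $j_{i-1}$. The survival function of $(j_k,p_{k,0})$ has
$2^k$ minimal true inputs.

Over these leaves, a Church-style term whose proposition is a $\Pi$-type is a sum of copies of one
leaf, so it has one distinct monomial. By induction, a Church-style term whose proposition is an
atom has at most as many distinct monomials as nodes.
\end{proof}

\section{Terms that are hard to type}
\label{sec:family}

To match Theorem~\ref{thm:upper}, a part of a term with $e$ nodes must force almost $e$ cases, at
every scale. Two features achieve this. First, the term branches, and the number of propositions
used in a subterm is close to the size of that subterm. Second, a proposition is named by a string
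of symbols, and each inference replaces only one symbol. A short chain of inferences then connects
every proposition at its top to every proposition at its bottom, without a separate leaf for each
pair.

\begin{definition}[The tree and its windows]\label{def:tree}
For an integer $r\ge2$, put
\[
  h=r^3,\qquad m=2^{r^2},\qquad w_i=\lceil i/r^2\rceil\quad(1\le i\le h),
\]
so that $1\le w_i\le r$. Take the complete binary tree with $h$ levels, numbered from $1$ at the
bottom to $h$ at the top. Replace each vertex by a path of $r$ nodes, called a \emph{segment}; the
last node of a segment is the parent of the first nodes of its two child segments. Let $V$ be the
set of nodes. A node without children is \emph{terminal}, and a \emph{branch} is a path from the
root to a terminal node.

The \emph{interface} $S(u)$ of a node $u$ of level $i$ consists of its $w_i$ nearest proper
ancestors, or of all of them if there are fewer. Its \emph{window} is $W(u)=S(u)\cup\{u\}$.
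\end{definition}

Three properties are used below.
\begin{itemize}
\item[(W1)] $S(\rt)=\emptyset$, and every other interface $S(u)$ contains the parent of $u$.
\item[(W2)] If $c$ is a child of $u$, then $S(c)\subseteq W(u)$, because $w_i$ is non-decreasing.
\item[(W3)] A node lies in at most $2r$ interfaces, because it has at most two descendants at each
  distance from $1$ to $r$.
\end{itemize}

\begin{definition}[The term $J_r$]\label{def:hard}
Write $[m]=\{1,\dots,m\}$. Take an atom $p_{u,\sigma}$ for each $u\in V$ and $\sigma\in[m]^{S(u)}$.
If $u$ has the children $c_1,\dots,c_l$, where $0\le l\le2$, take for each $\tau\in[m]^{W(u)}$ a
leaf
\[
  x_{u,\tau}\ :\ p_{c_1,\tau|S(c_1)}\to\cdots\to p_{c_l,\tau|S(c_l)}\to p_{u,\tau|S(u)} .
\]
The term $j_u$ is the sum of all leaves $x_{u,\tau}$, applied in turn to $j_{c_1},\dots,j_{c_l}$.
Put $J_r=j_{\rt}$ and $P_r=p_{\rt,\emptyset}$.
\end{definition}

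\begin{lemma}[Size and survival function]\label{lem:hard}
$J_r$ has at most $2^{(r+1)^3}$ nodes, and the survival function of $(J_r,P_r)$ is
\[
  f_r\ =\ \bigvee_{s\in[m]^V}\ \bigwedge_{u\in V}x_{u,\,s|W(u)} .
\]
\end{lemma}

\begin{proof}
Level $i$ has $r2^{h-i}$ nodes, and each contributes at most $m^{w_i+1}\le2^im^2$ leaves. Every leaf
occurs once, so $J_r$ has at most $2hrm^22^h\le2^{(r+1)^3}$ nodes.

A derivation of $j_u:p_{u,\sigma}$ consists of an extension $\tau$ of $\sigma$ to $u$ and a
derivation of $j_c:p_{c,\tau|S(c)}$ for each child $c$. By induction, these derivations correspond
to the extensions $s$ of $\sigma$ to the subtree at $u$. The derivation for $s$ uses the leaves
$x_{v,s|W(v)}$ with $v$ in that subtree.
\end{proof}

\paragraph{Positive and negative inputs.}
A \emph{labeling} $s\in[m]^V$ determines the input in which exactly the variables $x_{u,s|W(u)}$ are
$1$. The function $f_r$ is $1$ on this input.

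Let $\Omega$ be the set of pairs $(u,\sigma)$ with $u\ne\rt$ and $\sigma\in[m]^{S(u)}$. A
\emph{coloring} is a map $Y\in\{0,1\}^\Omega$, extended by $Y(\rt,\emptyset)=0$. It determines the
input in which
\begin{equation}\label{eq:negative}
  x_{u,\tau}=0\iff Y(u,\tau|S(u))=0\ \text{ and }\ Y(c,\tau|S(c))=1
  \text{ for every child } c \text{ of } u .
\end{equation}
The function $f_r$ is $0$ on this input. Indeed, given $s$, start at the root and move to a child
$c$ with $Y(c,s|S(c))=0$ for as long as there is one. At the last node $u$, the variable
$x_{u,s|W(u)}$ is $0$.

\section{The lower bound}
\label{sec:lower}

Fix $q\ge2$. A \emph{formula} is a tree whose leaves are variables or constants and whose gates are
monotone Boolean functions of at most $q$ inputs. Its \emph{size} is its number of variable leaves.
Write $F(s)$ and $F(Y)$ for the values of $F$ on the inputs just defined. A formula \emph{separates}
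a set $\cA$ of labelings from a set $\cB$ of colorings if it is $1$ on $\cA$ and $0$ on $\cB$.

The proof shrinks a formula for $f_r$ to a single variable, and shrinks $\cA$ and $\cB$ with it. A
symbol that becomes too predictable on $\cA$ is fixed. When all symbols of an interface are fixed,
its color is chosen by the strategy of Section~\ref{sec:game}, which forces many symbols to be
fixed. Section~\ref{sec:split} supplies the shrinking step, and Section~\ref{sec:spread} ensures
that the chosen colors are available in $\cB$.

\subsection{A query game}
\label{sec:game}

Distinct nodes of $V$ are queried one at a time, and each queried node $u$ receives an answer
$z_u\in\{0,1\}$. A branch is \emph{open} if none of its nodes has been answered $1$. \emph{The
strategy} answers $1$ if this leaves some branch open, and $0$ otherwise. In particular, it answers
$0$ at the root. A node is \emph{exposed} if it has been answered $0$ and all its children have been
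answered $1$.

\begin{lemma}[Exposure is expensive]\label{lem:game}
Let $Q\subseteq V$ contain the interface of every queried node. If the strategy is followed and some
node is exposed, then $|Q|\ge\frac12r^4-r^3$.
\end{lemma}

\begin{proof}
Some branch is always open, and a node answered $0$ lies on every open branch. An exposed node is
therefore terminal, and the branch that ends there is the only open one. Let $g_h,\dots,g_1$ be the
segments of this branch. For $i<h$, let $T_i$ be the subtree that begins with the sibling segment of
$g_i$. Every branch that enters $T_i$ contains a node of $T_i$ that was answered $1$.

The sets $V_i=g_{i+1}\cup T_i$ are pairwise disjoint, and $S(u)\subseteq V_i$ for all $u\in T_i$
because $g_{i+1}$ has $r$ nodes. We show that $|Q\cap V_i|\ge w_i-1$. Assume $w_i\ge2$, so that
$i>r$.
\begin{itemize}
\item If a node $u\in T_i$ of level at least $i-r$ was answered $1$, then $S(u)\subseteq Q\cap V_i$
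  and $|S(u)|\ge w_{i-r}\ge w_i-1$.
\item Otherwise, each of the $2^r$ segments of level $i-r$ in $T_i$ has a node below it that was
  answered $1$. The parents of these nodes are distinct, and they lie in $Q\cap V_i$ by~(W1). Hence
  $|Q\cap V_i|\ge2^r\ge w_i$.
\end{itemize}
Thus $|Q|\ge\sum_{i<h}(w_i-1)=\frac12r^3(r-1)-(r-1)\ge\frac12r^4-r^3$.
\end{proof}

\subsection{Splitting a formula}
\label{sec:split}

Balancing a formula in advance may raise its size to a constant power, which would lose the constant
in the exponent. The next lemma divides the size by $2^r$ and divides the densities by only
$O(2^r)$. Put $\Lambda=10q\,2^r$.

\begin{lemma}[Splitting]\label{lem:split}
Let a formula of size $L$ separate non-empty sets $\cA$ and $\cB$. Then a formula of size at most
$\theta=\max(1,L/2^r)$ separates some $\cA'\subseteq\cA$ from some $\cB'\subseteq\cB$, where
$|\cA'|\ge|\cA|/\Lambda$ and $|\cB'|\ge|\cB|/\Lambda$.
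\end{lemma}

\begin{proof}
Let $F_v$ be the subformula at the vertex $v$. A pair $(s,Y)\in\cA\times\cB$ is \emph{split} at $v$
if $F_v(s)=1$ and $F_v(Y)=0$. Every pair is split at the output. By monotonicity, a pair split at a
gate is split at one of its inputs.

A \emph{piece} is either a subformula, written $(v)$, or a subformula with the subformula at one of
its vertices $v'$ removed, written $(v,v')$. Its \emph{weight} is its number of variable leaves. A
pair \emph{belongs} to $(v)$ if it is split at $v$, and to $(v,v')$ if it is split at $v$ and not at
$v'$. A piece of weight $k\ge2$ can be replaced by at most $2q+1$ disjoint pieces of weight at most
$k/2$, so that each pair belonging to it belongs to one of them:
\begin{itemize}
\item For $(v)$, let $u$ be a deepest vertex of $F_v$ whose subformula has weight greater than
  $k/2$. It is a gate. Take $(v,u)$ and the subformulas at the inputs of $u$.
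\item For $(v,v')$, let $u$ be the last vertex on the path from $v$ to $v'$ such that $(v,u)$ has
  weight at most $k/2$. Then $u\ne v'$; let $u'$ be the next vertex. Take $(v,u)$, $(u',v')$, and
  the subformulas at the other inputs of $u$. At most one of these subformulas has weight greater
  than $k/2$, and it is replaced as in the first case.
\end{itemize}
Start with the whole formula, and replace pieces until all weights are at most $\theta$. For each
$i\ge0$, the replaced pieces with weight in $(2^i\theta,2^{i+1}\theta]$ are pairwise disjoint, so
there are at most $2^{r-i}$ of them. At most $2^{r+1}$ replacements occur, and at most $5q\,2^r$
pieces remain.

The pairs that belong to $(v)$ form a rectangle whose sides $F_v$ separates. The pairs that belong
to $(v,v')$ lie in the two rectangles
\begin{gather*}
  \{s: F_v(s)=1,\ F_{v'}(s)=0\}\times\{Y: F_v(Y)=0\},\\
  \{s: F_v(s)=1\}\times\{Y: F_v(Y)=0,\ F_{v'}(Y)=1\}.
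\end{gather*}
By monotonicity, their sides are separated by $F_v$ with $F_{v'}$ replaced by $0$ and by $1$,
respectively. So at most $\Lambda$ rectangles, each separated by a formula of size at most $\theta$,
cover $\cA\times\cB$. The largest has both sides of the required density.
\end{proof}

\subsection{Spread families}
\label{sec:spread}

\begin{lemma}[Covering]\label{lem:cover}
Let $k,d\ge1$ be integers and let $\rho\ge4kd$. For each $s$ in a finite non-empty index set, let
$Z_s\subseteq\Omega$ have at most $k$ elements, and let $a_s\in\{0,1\}^{Z_s}$. Suppose that
$\Pr_s[T\subseteq Z_s]\le\rho^{-|T|}$ for every $T\subseteq\Omega$, where $s$ is uniform. Then a
uniformly random coloring extends none of the $a_s$ with probability at most $2^{-d}$.
\end{lemma}

\begin{proof}
Say that a coloring succeeds if it extends some $a_s$. Changing all values prescribed at one
coordinate $e$ to $1$ does not increase the probability of success. To see this, fix the coloring
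outside $e$. If it extends some $a_s$ with $e\notin Z_s$, or agrees with no $a_s$ outside $e$, the
change has no effect. Otherwise the probability of success is at least $\frac12$ before the change
and exactly $\frac12$ after it. We may therefore assume that every $a_s$ is constantly $1$.

Let $D$ contain each element of $\Omega$ independently with probability $p=1/(2d)$, and put
$X=\mathbb{E}_s\bigl[p^{-|Z_s|}\,\mathbf 1(Z_s\subseteq D)\bigr]$. Then $\mathbb{E}X=1$, and
\[
  \mathbb{E}X^2=\mathbb{E}_{s,s'}\,p^{-|Z_s\cap Z_{s'}|}
  \le\mathbb{E}_s\sum_{T\subseteq Z_s}(p\rho)^{-|T|}
  \le\Bigl(1+\frac1{2k}\Bigr)^k<2 .
\]
By the Cauchy--Schwarz inequality, $D$ contains some $Z_s$ with probability at least $\frac12$. The
union of $d$ independent copies of $D$ thus contains no $Z_s$ with probability at most $2^{-d}$.
This union contains each element independently with probability at most $\frac12$, so the same bound
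holds for a uniformly random subset of $\Omega$.
\end{proof}

\subsection{The simulation}
\label{sec:simulation}

\begin{theorem}[Formula size]\label{thm:formula}
For fixed $q$, the size $L$ of every formula that computes $f_r$ satisfies
$\log L\ge\frac12r^6-O(r^5\log r)$.
\end{theorem}

\begin{proof}
Assume that $r$ is large and that $\log L\le r^6$. Put
\[
  R=\lceil(\log L)/r\rceil\le r^5,\qquad \rho=r^{12},\qquad
  \kappa=2\Lambda\rho^{2r},\qquad K=4|V|m .
\]
Then $\log(2\Lambda)=r+O(1)\le2r$, $\log\kappa=O(r\log r)\le r^2/2$, and $\log K\le2r^3$.

\emph{The invariant.} For $t=0,\dots,R$ we construct a set $\cA$ of labelings, a set $\cB$ of
colorings, a set $Q\subseteq V$, and a play of the strategy, with the following properties.
\begin{itemize}
\item[(I1)] A formula of size at most $\max(1,L/2^{rt})$ separates $\cA$ from $\cB$.
\item[(I2)] All members of $\cA$ agree on $Q$, and $\Pr_{s\in\cA}[s|I=b]\le\kappa^{-|I|}$ for all
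  $I\subseteq V\setminus Q$ and $b\in[m]^I$.
\item[(I3)] The queried nodes are the nodes $u$ with $S(u)\subseteq Q$. For these,
  $Y(u,s|S(u))=z_u$ for all $s\in\cA$ and $Y\in\cB$.
\item[(I4)] $|\cA|\ge m^{|V|}(2\Lambda)^{-t}\kappa^{-|Q|}$.
\item[(I5)] $|\cB|\ge2^{|\Omega|}\Lambda^{-t}K^{-|Q|}$.
\end{itemize}
By (I2), $|\cA|\le m^{|V|-|Q|}$. Hence (I2) and (I4) alone imply
\begin{equation}\label{eq:budget}
  |Q|\,(r^2-\log\kappa)\le t\log(2\Lambda),\qquad\text{and in particular}\quad|Q|\le4r^4 .
\end{equation}
For $t=0$, take all labelings, all colorings, and $Q=\emptyset$, and query the root. Suppose now
that the invariant holds for some $t<R$, and let $\cA'$ and $\cB'$ be given by
Lemma~\ref{lem:split}. All their subsets satisfy (I1) for $t+1$.

\emph{Candidates for the next set of labelings.} Remove parts $\cP_1,\cP_2,\dots$ from $\cA'$ for as
long as at least half of $\cA'$ remains. To form $\cP_\nu$, choose an inclusion-maximal
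$I_\nu\subseteq V\setminus Q$ for which some $b_\nu\in[m]^{I_\nu}$ is taken by at least a fraction
$\kappa^{-|I_\nu|}$ of the remaining labelings; the empty set qualifies. Let $\cP_\nu$ consist of
the remaining labelings with $s|I_\nu=b_\nu$.

By maximality, $\cP_\nu$ satisfies (I2) with $Q\cup I_\nu$ in place of $Q$. It also satisfies (I4)
for $t+1$, since $|\cP_\nu|\ge\kappa^{-|I_\nu|}|\cA|/(2\Lambda)$. Therefore
$|Q\cup I_\nu|\le4r^4$. The union $\cA''$ of the parts has at least $|\cA|/(2\Lambda)$ members.

For each $\nu$ separately, continue the play by querying, in any order, the nodes of
\[
  U_\nu=\{u: S(u)\subseteq Q\cup I_\nu,\ S(u)\not\subseteq Q\}.
\]
By (W1), $|U_\nu|\le2|Q\cup I_\nu|\le8r^4$. For $s\in\cP_\nu$, put
$Z_s=\{(u,s|S(u)):u\in U_\nu\}$, and let $a_s\in\{0,1\}^{Z_s}$ record the answers. Both depend only
on $\nu$. Let $\cC_\nu$ be the set of colorings that extend this assignment. It suffices to find
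$\nu$ with
\begin{equation}\label{eq:good}
  |\cB'\cap\cC_\nu|\ \ge\ K^{-|I_\nu|}\,|\cB'| ,
\end{equation}
for then $\cP_\nu$, $\cB'\cap\cC_\nu$, and $Q\cup I_\nu$ satisfy (I1)--(I5) for $t+1$.

\emph{Some candidate succeeds.} Suppose that \eqref{eq:good} fails for every $\nu$. Then no $I_\nu$
is empty, since for an empty $I_\nu$ the set $\cC_\nu$ contains all colorings. The pairs
$(I_\nu,b_\nu)$ are distinct, and at most $(|V|m)^l$ of them have $|I_\nu|=l$. So the sets $\cC_\nu$
cover at most a fraction $\sum_{l\ge1}4^{-l}=\frac13$ of $\cB'$. By (I5), a random coloring lies in
no $\cC_\nu$ with probability at least
\begin{equation}\label{eq:miss}
  \tfrac23\,\Lambda^{-(t+1)}K^{-|Q|}\ \ge\ 2^{-1-2r^6-8r^7}\ >\ 2^{-9r^7}.
\end{equation}
On the other hand, let $s$ be uniform in $\cA''$, and let $T$ be a non-empty subset of some $Z_s$.
The members of $T$ belong to distinct nodes, and the interface of each of these has a node outside
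$Q$. By (W3), the set $I$ of nodes outside $Q$ in these interfaces has $|I|\ge|T|/(2r)$. The event
$T\subseteq Z_s$ determines $s|I$, so (I2) gives
\[
  \Pr_{s\in\cA''}[T\subseteq Z_s]\ \le\ 2\Lambda\,\kappa^{-|I|}\ \le\ \rho^{-2r|I|}
  \ \le\ \rho^{-|T|}.
\]
Lemma~\ref{lem:cover} applies with $k=8r^4$ and $d=9r^7$, because $4kd=288r^{11}\le\rho$. It
contradicts~\eqref{eq:miss}. The invariant therefore holds up to $t=R$.

\emph{Conclusion.} For $t=R$, the sets $\cA$ and $\cB$ are non-empty, and a formula of size at most
$1$ separates them. This formula is monotone and not constant, so it computes a variable
$x_{u,\tau}$. Every $s\in\cA$ has $s|W(u)=\tau$, whence $W(u)\subseteq Q$ by (I2). By (W2) and (I3),
$u$ and its children have been queried. The variable is $0$ on $\cB$, so \eqref{eq:negative} and
(I3) show that $u$ is exposed. Lemma~\ref{lem:game} and \eqref{eq:budget} give
\[
  R\ \ge\ \frac{(\frac12r^4-r^3)\,(r^2-O(r\log r))}{r+O(1)}\ =\ \tfrac12r^5-O(r^4\log r),
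\]
and $\log L>(R-1)r$.
\end{proof}

\begin{theorem}[The price of typing]\label{thm:main}
Fix the family of Definition~\ref{def:church}, or any monotone extension of it. Let $C(n)$ be the
least number such that, over every environment and constant specification, every pair $(j,P)$ with
$j$ of size at most $n$ and $P\in\Evid(j)$ has a faithful typing of size at most $C(n)$. Then
\[
  \tfrac12\log^2n-O\bigl(\log^{5/3}n\,\log\log n\bigr)\ \le\ \log C(n)\ \le\
  \tfrac12\log^2n+O(\log n).
\]
In particular, $C(n)=n^{(\frac12+o(1))\log n}$. For the family of Definition~\ref{def:church}, the
same bounds hold if typings must be exact and helpers must have kernel proofs.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take
$r=\lfloor\log^{1/3}n\rfloor-1$. By Lemma~\ref{lem:hard}, $J_r$ has at most $n$ nodes. A faithful
typing of $(J_r,P_r)$ becomes a formula for $f_r$ when each former is replaced by its Boolean
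function and each leaf that does not occur in $J_r$ by the constant $1$.
Theorem~\ref{thm:formula} applies, and $r^6\ge\log^2n-O(\log^{5/3}n)$.
\end{proof}

\section{Evaluating a query}
\label{sec:eval}

A query is evaluated by computing the provenance polynomial in a semiring. Once the sets $\Evid(u)$
of the subterms are known, the procedure of \citet[Proposition~3.40]{will2026} is a
\emph{straight-line program}: a fixed sequence of binary operations on the values of the leaves and
on earlier results. Its stated length is $O(n^3)$.

\begin{theorem}[Optimal evaluation]\label{thm:eval}
\leavevmode
\begin{enumerate}
\item If $j$ has $n$ nodes and $P\in\Evid(j)$, a straight-line program with $O(n^2/\log n)$
  additions and multiplications computes $\prov(j,P)$.
\item For some constant specification and some $(j,P)$ with at most $n$ nodes, every straight-line
  program of binary Boolean operations that computes the survival function has length
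  $\Omega(n^2/\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) An \emph{entry} is a pair $(u,A)$ of a subterm occurrence and a member of $\Evid(u)$; its value
is $\prov(u,A)$. For each rule instance at a compound subterm whose premises are entries, draw an
edge from the first premise to the conclusion. For an application, label the edge by the second
premise. The value of an entry at a compound subterm is the sum, over its incoming edges, of the
value at the tail times the value of the label, if any.

Each entry has at most one outgoing edge. The entries thus form a forest directed toward its roots,
whose sources are the at most $n$ entries at leaves. Every label is a root, so there are at most $n$
labels. Call an entry \emph{principal} if it is a source, is a root, or has several incoming edges.
The edges form at most $2n$ paths between principal entries, and the labels on one path are
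distinct. The entry $(j,P)$ is principal, and only principal entries are evaluated.

Partition the labels into at most $\lceil n/b\rceil$ blocks of at most
$b=\lceil\frac12\log n\rceil$ members. Process the subterms from the leaves upward, and compute the
product of each non-empty subset of each block as soon as its members are known. This takes at most
one multiplication per subset, and $O(n^{3/2})$ in all. The labels on a path into $(u,A)$ belong to
proper subterms of $u$, so their products are available in time. Each path then costs at most
$\lceil n/b\rceil$ multiplications and one addition.

(2) Put $k=\lfloor n/6\rfloor$, and take atoms $p$, $p_0$, $p_1$. For a $k\times k$ matrix $N$ over
$\{0,1\}$, take the leaves
\[
  x_i:p_{N_{i1}}\to\cdots\to p_{N_{ik}}\to p,\qquad y_{l,0}:p_0,\qquad y_{l,1}:p_1
  \qquad(1\le i,l\le k).
\]
Apply the sum of the $x_i$ in turn to the $k$ terms $\jsum(y_{l,0},y_{l,1})$. The result has $6k-1$
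nodes, and its survival function at $p$ is
$\bigvee_i\bigl(x_i\wedge\bigwedge_l y_{l,N_{il}}\bigr)$. These $2^{k^2}$ functions are distinct.
There are $2^{O(t\log(t+k))}$ programs of length at most $t$ on $3k$ inputs, so one of the functions
needs $t=\Omega(k^2/\log k)$.
\end{proof}

\section{Position among related results}
\label{sec:related}

\paragraph{Justification logic.}
The lower bounds of \citet{buss2012} and \citet{achilleos2015} concern decision problems under
schematic constant specifications. They do not compare the sizes of typed and untyped terms. The
Curry-style terms, their provenance, and the Church-style family are those of \citet{will2026}, as
is the use of a verified lemma as a leaf that leaves the relevant queries unchanged
(Proposition~3.56 there).

\paragraph{Monotone formulas.}
The closest earlier result is the bound $n^{\Omega(\log n)}$ of \citet{karchmer1990} for monotone
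formulas that compute connectivity. \citet{shamir1980} prove a bound of the same order for monotone
arithmetic formulas, and \citet{deutch2014} separate formulas from circuits for Datalog provenance.
Connectivity in a layered graph is the survival function of a term like the one in
Proposition~\ref{prop:nohelpers}, so the order of the exponent in the lower bound of
Theorem~\ref{thm:main} already follows from the theorem of Karchmer and Wigderson.

The constant does not follow from any analysis of that example. A graph with $l$ layers of $w$
non-isolated vertices has $n\ge wl/2$ edges, and recursive halving gives a formula of size
$(2w)^{\lceil\log l\rceil}\le n^{(\frac14+o(1))\log n}$. The contributions here are the family
$J_r$, the lower bound with constant $\frac12$ over every finite monotone basis, and the matching
upper bound. The last adapts the depth reductions of \citet{spira1971} and \citet{hyafil1979}, with
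\eqref{eq:finite} as the additional ingredient.

\paragraph{Lifting.}
The function $f_r$ is a variant of the generation function of \citet{raz1999}, who introduced the
simulation of a query strategy against a monotone formula. The partition into the sets $\cP_\nu$ is
the density-restoring partition of \citet{goos2020}. The use of spread families \citep{alweiss2021}
to select a part, and the removal of signs in Lemma~\ref{lem:cover}, follow \citet{lovett2022}.
\citet{derezende2025} use related methods to obtain nearly tight exponents for monotone circuits.
The open-branch argument goes back to the pebbling bound of \citet{paterson1970}.

In the usual form of lifting, each queried value has an independent pointer, and the hard function
has a variable for each tuple of adjacent pointers. That many leaves would lose the constant here.
The pointers $s|S(u)$ therefore overlap, and the simulation charges for symbols instead of queries.
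Sharing variables among gadgets to reduce the size of an instance is in the spirit of
\citet{razborov2016}.

\paragraph{Evaluation.}
Theorem~\ref{thm:eval} applies the block method of \citet{lupanov1956} and the counting argument of
\citet{shannon1949}.

\section{Scope}
\label{sec:scope}

\paragraph{Trees.}
Sizes count the nodes of a term, and do not count the propositions at its leaves. If Church-style
terms may share subterms, one shared term for each entry of Section~\ref{sec:eval} gives an exact
typing with $O(n^2)$ nodes. Theorem~\ref{thm:main} thus measures the sharing that an untyped Sum
provides inside a tree.

\paragraph{Sets of withdrawals.}
The lower bound uses simultaneous withdrawals. Agreement on the withdrawal of single resources costs
only $O(n^2)$ nodes: join by $\oplus$ one derivation of $P$ and, for each dispensable resource, one
derivation that avoids it.

\paragraph{The fragment.}
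The Curry-style terms are those of the core algebra, without Will's optional pairing and checker
formers. None of the bounds uses the normalization hypothesis of the source, although computing the
typing or the program requires the sets $\Evid(u)$. Table~\ref{tab:status} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Quantity, for terms with $n$ nodes & Worst case & Status\\
\midrule
Faithful or exact typing, with helpers & $n^{(\frac12+o(1))\log n}$
  & proved (Theorem~\ref{thm:main})\\
Faithful typing in a fixed monotone extension & $n^{(\frac12+o(1))\log n}$
  & proved (Theorem~\ref{thm:main})\\
Faithful typing without helpers & $2^{\Omega(n)}$
  & proved (Proposition~\ref{prop:nohelpers})\\
Straight-line evaluation & $\Theta(n^2/\log n)$
  & proved (Theorem~\ref{thm:eval})\\
Second-order term of $\log C(n)$ & & open\\
\bottomrule
\end{tabular}
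\caption{The bounds and their status.}
\label{tab:status}
\end{table}

\end{document}
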